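# A UNIVERSAL READING ORDER FOR THE MINIMUM COVERING SPHERE PROBLEM

Claude

*Autonomous unpublished manuscript*

The decomposition algorithm of Elzinga and Hearn finds the smallest sphere covering $m$ points of $E^n$ while holding only $n+2$ of them. We ask whether the order in which it looks at the points can be fixed before the points are known. For each fixed $n$, a single sequence of $O(m\log^{3n}m)$ indices is shown to lead to the exact optimum for every configuration, every start and every choice of discarded points. With a larger power of the logarithm, such a sequence can be constructed in polynomial time. For $n\ge2$, a length of order $m\log m$ is necessary. Cyclic order needs at least quadratic length in the plane, and a uniformly random sequence needs nearly quadratic length to serve all configurations when $n$ is a large constant.

## 1. Historical Sketch and Results

Elzinga and Hearn [9] solve the minimum covering sphere problem through subproblems on $n+2$ points. After each subproblem, an unneeded point is exchanged for one that lies outside the current sphere. They prove that this terminates and describe the computing time as roughly linear in $m$, but they do not say how the outside point is to be found. Drezner and Shelah [8] later showed that a related planar procedure of the same authors can take quadratic time.

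In fixed dimension, linear time is attained by the deterministic methods of Megiddo [17] and of Chazelle and Matoušek [5]. It is attained in expectation by the randomized methods of Clarkson [6] and of Matoušek, Sharir and Welzl [16]. All of these decide what to read next from what they have seen. The methods of Chan and Chen [4] for linear programs, and of Assadi, Karpov and Zhang [3] for a class that includes the sphere problem, read the data in complete passes, but their storage grows with $m$. Gärtner et al. [12] and Milatz [18] study a random choice of entering constraint on a fixed linear program.

Suppose instead that the points are written, with repetitions, on a tape whose order depends only on $m$ and $n$. The algorithm reads the tape once and makes an exchange whenever it meets an outside point. It remembers nothing but its current subproblem. **How long must the tape be if the final sphere is always to be optimal?**

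Questions of this kind have been studied for graph traversal [1] and for shortest path relaxation [10]. We have not found this one in the literature. The finiteness proof of [9] gives length $O(m^{n+2})$, and we know of no published bound whose exponent does not grow with $n$.

We show that $O(m\log^{3n}m)$ suffices (Theorem 1) and give an explicit version (Theorem 2). Linear length is impossible (Theorem 3). In contrast with graph traversal, where the bound of [1] comes from a random sequence, a random tape can be worse than ours by a factor of nearly $m$ (Theorem 4).

## 2. Scheduling Problem

Let $a_1,\dots,a_m$ be points of $E^n$, with $m\ge2$ and no assumption of general position. Put $d=n+1$ and $[m]=\{1,\dots,m\}$. Logarithms are to base 2, and constants may depend on $n$.

For $Z\subseteq[m]$, let $s(Z)$ be the squared radius of the minimum covering sphere of the points $a_i$, $i\in Z$, with $s(\emptyset)=-1$. We call $s(Z)$ the *value* of $Z$. A nonempty set $B$ *covers* $Z$ if its minimum covering sphere encloses the points of $Z$. We use the following facts, of which the last two follow from Lemmas 1 and 2 of [9].

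(1) If $Z\subseteq Z'$, then $s(Z)\le s(Z')$.

(2) Every nonempty $Z$ has a *basis*, that is, a subset of at most $d$ indices with the same value.

(3) $B$ covers $Z$ if and only if $s(B\cup Z)=s(B)$.

In particular, $s(B)\ge s(Z)$ whenever $B$ covers $Z$.

A *state* is a nonempty set of at most $d$ indices, and a *schedule* is a finite sequence of indices. A *run* starts in any state and reads the schedule in order. If index $e$ is read in a state $B$ that covers it, nothing happens. Otherwise there is an *exchange*: the run moves to any state $B'$ with

$$B'\subseteq B\cup\{e\},\qquad s(B')=s(B\cup\{e\}).$$

By (3), an exchange strictly increases the value, so $e\in B'$. The algorithm of [9] produces a run, whose state is the current subproblem less the point that will be discarded next.

A schedule is *universal* for $E^n$ if, for every configuration, every run ends in a state covering $[m]$. The final sphere is then the minimum covering sphere.

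For the induction we need a weaker notion. An index *persists* in a run if it belongs to every state. A schedule using only indices from $A\subseteq[m]$ is a *$j$-schedule for $A$* if, for every configuration, every run in which at least $d-j$ indices persist ends in a state covering $A$. The starting state may contain indices outside $A$. A $d$-schedule for $[m]$ is universal.

**Lemma 1.** *Listing $A$ twice gives a 1-schedule for $A$.*

*Proof.* Let a set $P$ of $d-1$ indices persist. An exchange on $e$ can then lead only to $P\cup\{e\}$. Whether or not $e$ causes an exchange, the value after reading it is at least $s(P\cup\{e\})$. An exchange in the second listing could therefore not increase the value. Hence there is none, and $A$ is covered. ∎

## 3. Blocks

Beyond (1)–(3), geometry enters the construction only through the partition theorem of Matoušek [15]:

*Given $N$ distinct points in $E^d$ and an integer $2\le q<N$, there is a partition into classes of $q$ to $2q-1$ points, each class contained in a simplex, such that any hyperplane crosses at most $\kappa(N/q)^{1-1/d}$ of the simplices. Here $\kappa$ depends only on $d$.*

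**Lemma 2.** *There is a constant $0<c<1/2$ such that, in any configuration, every nonempty $K\subseteq[m]$ has a partition with these properties:*

*(a) each class has at least $c|K|$ members;*

*(b) a sphere enclosing a point of every class leaves fewer than $|K|/(2d)$ points of $K$ outside.*

*Proof.* Choose $c<1/2$ with $2\kappa(2c)^{1/d}<1/(2d)$, and put $N=|K|$. If $cN\le1$, use singletons.

Otherwise lift $a_i$ to $(a_i,|a_i|^2)\in E^d$. For any sphere, a hyperplane strictly separates the lifted outside points from the others. Only finitely many divisions of $K$ arise in this way, so we may perturb the lifted points to be distinct while keeping all these separations.

Apply the partition theorem with $q=\lceil cN\rceil\le2cN$. If a sphere encloses a point of every class, then each outside point lies in a class whose simplex is crossed by the corresponding hyperplane. The number of outside points is thus at most

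$$2q\kappa(N/q)^{1-1/d}\le2\kappa(2c)^{1/d}N<N/(2d).\qquad∎$$

These classes depend on the configuration. The two lists in the next lemma do not.

**Lemma 3.** *There is a constant $\varphi$ for which the following hold for every nonempty $A\subseteq[m]$.*

*(a) For $1\le k\le|A|$ there is a list of subsets of $A$, called $k$-blocks, of total size $O(|A|\log m)$, with this property. Whenever $K\subseteq A$ satisfies $k\le|K|\le2dk$ and is partitioned into classes of size at least $c|K|$, some $k$-block meets every class and contains at most $\varphi$ members of $K$.*

*(b) For each constant $h$ there is a separating list of $O(\log m)$ subsets of $A$, with this property. Whenever $Y\subseteq A$ and $G\subseteq[m]$ are disjoint and $|Y|+|G|\le h$, some set in the list contains $Y$ and misses $G$.*

*Proof.* (a) Form a block by taking each index of $A$ independently with probability $1/k$. For a given $K$ and partition, it meets all classes with probability at least

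$$2\gamma:=(1-\exp(-c))^{1/c}.$$

Put $\varphi=\lceil2d/\gamma\rceil$. By Markov's inequality, the block contains more than $\varphi$ members of $K$ with probability at most $\gamma$. It is therefore suitable with probability at least $\gamma$.

There are at most $(m/c)^{2dk}$ partitioned sets $K$. Hence $M=O(k\log m)$ independent blocks include a suitable one for each of them with probability greater than $1/2$. With probability at least $1/2$, their total size is at most $2M|A|/k$. Some outcome has both properties.

(b) A uniformly random subset of $A$ serves a given pair $(Y,G)$ with probability at least $2^{-h}$. There are at most $(2m+1)^h$ pairs, so $O(\log m)$ independent subsets serve them all with positive probability. ∎

## 4. Nested Schedule

The construction rests on two observations. First, if a set $Q$ cannot improve on the current value by itself, then any progress made while reading $Q$ must retain an index from outside $Q$. A schedule for one fewer free position will therefore cover $Q$. Second, this remains usable when $Q$ has a bounded number of exceptional members. Lemmas 2 and 3 supply such a set $Q$ whose covering forces substantial progress.

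The use of a sample whose sphere leaves few points outside goes back to Clarkson [6]. Providing one list of blocks for each scale is familiar from superconcentrators of depth two [20].

Let $W_1(A)$ be the schedule of Lemma 1. Let $2\le j\le d$, and suppose that a $(j-1)$-schedule $W_{j-1}(A)$ is available for every $A$, the empty set having the empty schedule. Put $g=\varphi+d$ and $h=g+d2^g$.

An auxiliary schedule $V(Q)$ consists of $2^g+1$ identical rounds, each with two steps:

1. Write $W_{j-1}(Q')$ for every $Q'$ in the separating list of $Q$.
2. Write each index of $Q$ once.

The schedule $W_j(A)$ is then formed as follows:

1. Let $k$ run in decreasing order through the powers of two with $1\le k\le|A|$. In *stage $k$*, write $V(Q)$ for every $k$-block $Q$ of $A$.
2. Write $W_{j-1}(A)$.

For the next three lemmas, fix a configuration and a run along $W_j(A)$ in which a set $P$ of $d-j$ indices persists. Write

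$$f(Z)=s(P\cup Z).$$

**Lemma 4.** *If a copy of $W_{j-1}(Q)$ is begun at a value of at least $f(Q)$, it ends in a state covering $Q$.*

*Proof.* Let $B$ be the state at its end. If $B$ contains an index outside $P\cup Q$, that index was present throughout this part of the run, since only members of $Q$ can enter. Then $d-j+1$ indices persist in this part, and the definition of a $(j-1)$-schedule applies.

Otherwise $B\subseteq P\cup Q$. Hence $s(B\cup Q)\le f(Q)\le s(B)$, and (3) applies. ∎

**Lemma 5.** *If a copy of $V(Q)$ is begun at a value of at least $f(Q\setminus F)$ for some $F$ with $|F|\le\varphi$, it ends in a state covering $Q$.*

*Proof.* Let $B_0$ be the state at its beginning. Put $G=F\cup B_0$ and $R=Q\setminus G$. Then $|G|\le g$, and every state in this part of the run lies in $R\cup G$.

For each $D\subseteq G$ with $R\cup D$ nonempty, fix a basis of $R\cup D$. Let $Y$ be the set of members of $R$ that occur in these bases. Since $|Y|\le d2^g$, the separating list has a set $Q'$ with

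$$Y\subseteq Q'\subseteq R.$$

We have $f(Q')\le f(Q\setminus F)$. By Lemma 4, in every round the copy of $W_{j-1}(Q')$ ends in a state $B$ covering $Q'$. Put $D=B\cap G$. Then $B\subseteq R\cup D$. Also $B$ covers $Y\cup D$, which contains a basis of $R\cup D$. Consequently

$$s(B)=s(R\cup D).\tag{4}$$

A state covering $Q$ is never left while $V(Q)$ is being read. So if the final state does not cover $Q$, Step 2 causes an exchange in every round. The values (4) from the $2^g+1$ rounds are then all different. This is impossible, because there are at most $2^g$ sets $D$. ∎

To measure progress we peel bases from $A$. Let $A_0=A$. If $A_{i-1}$ is nonempty, use (2) to choose a nonempty $Z_i\subseteq A_{i-1}$ with

$$|Z_i|\le d,\qquad f(Z_i)=f(A_{i-1}).$$

Otherwise let $Z_i$ be empty. Put $A_i=A_{i-1}\setminus Z_i$ and $y_i=f(A_i)$. Then $f(A)=y_0\ge y_1\ge\cdots$, and $y_i=s(P)$ for $i\ge|A|$.

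**Lemma 6.** *If stage $k$ is begun at a value of at least $y_{2k}$, it ends at a value of at least $y_{k-1}$.*

*Proof.* If $A_{k-1}$ is empty, then $y_{k-1}=s(P)$ and there is nothing to prove. Otherwise the set

$$K=Z_1\cup\dots\cup Z_{2k}$$

satisfies $k\le|K|\le2dk$. Partition it by Lemma 2. Some $k$-block $Q$ meets every class and has $|Q\cap K|\le\varphi$.

Since $Q\setminus K\subseteq A_{2k}$, we have $f(Q\setminus K)\le y_{2k}$. By Lemma 5, the state $B$ reached after $V(Q)$ covers $Q$. Its sphere encloses a point of every class, so it leaves fewer than $k$ points of $K$ outside. The sets $Z_1,\dots,Z_k$ are disjoint, so $B$ covers one of them, say $Z_i$. As $B$ contains $P$,

$$s(B)\ge f(Z_i)=y_{i-1}\ge y_{k-1}.\qquad∎$$

In the first stage $2k>|A|$, so the value is at least $s(P)=y_{2k}$. Since $y_{k-1}\ge y_k$, Lemma 6 applies to each stage in turn. After stage 1 the value is at least $y_0=f(A)$. By Lemma 4, the closing copy of $W_{j-1}(A)$ ends in a state covering $A$. Thus $W_j(A)$ is a $j$-schedule.

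Suppose every $W_{j-1}(Q)$ has length at most $\Lambda|Q|$, where $\Lambda\ge1$. Then $V(Q)$ has length $O(\Lambda|Q|\log m)$, a stage has length $O(\Lambda|A|\log^2m)$, and $W_j(A)$ has length $O(\Lambda|A|\log^3m)$. There are $n$ steps from $W_1$ to $W_d$. We have proved

**Theorem 1.** *For each fixed $n$ there is a universal schedule for $m$ points in $E^n$ of length $O(m\log^{3n}m)$.*

## 5. Computational Aspects

Only Lemma 3 used random choices. To remove them we need two known constructions. "Polylogarithmic" will mean bounded by a constant times a power of $\log m$, both depending only on $n$.

*Dispersers* (Ta-Shma, Umans and Zuckerman [19]). There is a polylogarithmic $\Delta$ such that, for $1\le\ell\le m$, a bipartite graph with the following properties can be constructed in time polynomial in $m$. Its left side is $[m]$ and its left degrees are at most $\Delta$. Its right side $\Omega$ has $|\Omega|\ge\ell/\Delta$. Every set of $\ell$ left vertices has at least $|\Omega|/2$ neighbors.

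*Expanders* (powers of Margulis graphs and the mixing lemma; see [13]). For $0<\beta<1/2$ and any square number of vertices, there is an explicit regular multigraph of degree $\beta^{-O(1)}$ in which any two vertex sets of density at least $\beta/2$ are joined by an edge.

The method of isolating an index by refining a disperser follows Indyk [14].

**Theorem 2.** *For fixed $n$, a universal schedule whose length is $m$ times a polylogarithmic factor can be constructed deterministically in time polynomial in $m$.*

*Proof.* It suffices to construct the lists of Lemma 3 with a polylogarithmic factor in place of $\log m$ and with some constant $\varphi$. We use the fact that the difference of two distinct indices has at most $\log m$ prime divisors.

For (b), one of the first $\lfloor h^2\log m\rfloor+1$ primes gives distinct residues to all members of $Y\cup G$. For each of these primes, list all sets obtained from $A$ by deleting at most $h$ residue classes. This list has polylogarithmic length.

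For (a), take a disperser with $\ell=\lceil ck\rceil$. Call the set of neighbors in $A$ of a right vertex a *cell*. Put $L=8d\Delta^2/c$. Split each cell into *subcells* by residue modulo $p$, once for each of the first $\lfloor L\log m\rfloor+1$ primes $p$. Add empty subcells to make their number a square. The number of subcells is $|\Omega|$ times a polylogarithmic factor, and each index lies in polylogarithmically many of them.

Consider a partitioned set $K$ as in Lemma 3(a). At most $2dk\Delta$ edges leave $K$, so at most $|\Omega|/4$ cells have more than $L$ members of $K$. Each class therefore meets at least $|\Omega|/4$ cells having at most $L$ members of $K$. In such a cell, one of our primes separates a chosen member of the class from all other members of $K$. Thus, for each class, a fraction at least $\beta$ of the subcells meet $K$ in exactly one index, belonging to that class. Here $1/\beta$ is polylogarithmic and does not depend on $K$.

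Put an expander on the subcells, and take as blocks the unions of subcells along walks with at most $1/c$ vertices. Each index lies in polylogarithmically many blocks.

Let $U_i$ be the set of subcells just found for the $i$th class. If a set of subcells has density at least $\beta/2$, its non-neighbors have density less than $\beta/2$. By induction, the endpoints of walks passing successively through $U_1,\dots,U_i$ have density at least $\beta/2$. Hence some block contains exactly one index of each class, and $\varphi=\lceil1/c\rceil$ will do. ∎

## 6. Examples

In both examples, every sphere passes through a given point $o$ at the origin. As in Fischer and Gärtner [11], inversion makes the covering conditions linear. For $a\ne0$ put $p=2a/|a|^2$, so that also $a=2p/|p|^2$. The sphere through $o$ with center $x$ encloses $a$ exactly when

$$p\cdot x\ge1,\tag{5}$$

with equality on its surface. We also use the optimality conditions of [9]: a covering sphere is minimum exactly when its center is a convex combination of given points on its surface.

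**Lemma 7.** *Let $S,T\subseteq[m]$ be disjoint sets, each of size at least $t/2+2$, with $S\cup T\ne[m]$. Suppose a schedule can be cut into $t$ pieces, each of which either misses $S\cup T$, or contains all of one set and none of the other. Then the schedule is not universal for any $n\ge2$.*

*Proof.* Work in a plane. Take an equilateral triangle with vertex $o$, and let $p,q$ be the inverses of its other vertices. Use the affine coordinates $X=1-p\cdot x$ and $Y=1-q\cdot x$ for the center.

Let $M$ be the even member of $\{t+3,t+4\}$. Define points $b_1,\dots,b_M$ by requiring (5) to be equivalent to

$$X+\varepsilon^iY\le\varepsilon^{i^2}\quad(i\text{ odd}),\qquad Y+\varepsilon^iX\le\varepsilon^{i^2}\quad(i\text{ even}).\tag{6}$$

As $\varepsilon\to0$, the odd and the even points tend to the two other vertices of the triangle. So for small $\varepsilon>0$, every triangle $o\,b_ib_j$ with $i,j$ of opposite parity is acute. Its circumcircle is its minimum covering circle, and all three vertices are needed.

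Give the odd points indices in $S$, the even points indices in $T$, and $o$ an index in neither. Put all remaining points at the center of the equilateral triangle, where they never cause an exchange. Start from $\{o,b_1,b_2\}$.

For $i$ even and $j$ odd, the center of the circle through $o,b_i,b_j$ has $X$-coordinate

$$X_{ij}=\frac{\varepsilon^{j^2}-\varepsilon^{j+i^2}}{1-\varepsilon^{i+j}}.$$

An odd point $b_l$ is outside this circle exactly when $X_{il}<X_{ij}$. In that case $b_j$ is strictly inside the circle through $o,b_i,b_l$, and $b_l$ replaces it. Thus, while no even point is read, the run keeps the odd point with the least $X_{ij}$ encountered.

For $j>i$ we have $X_{ij}=-\varepsilon^{j+i^2}(1+O(\varepsilon))$, which increases with $j$. A piece containing all odd points and no even ones therefore ends with an odd subscript at most $i+1$. The same holds with the parities interchanged. So the largest subscript held rises by at most one per piece, and the final state has subscripts $i<j\le t+2$.

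By symmetry, suppose that $i$ is even. The final center has $Y=\varepsilon^{i^2}(1+O(\varepsilon))$ and $X=O(\varepsilon^{i^2+1})$. By (6), the point $b_{i+2}$ is outside. ∎

**Theorem 3.** *Let $n\ge2$. The cyclic schedule with at most $m/2-3$ passes is not universal. For all sufficiently large $m$, no schedule of length at most $\frac15m\log m$ is universal.*

*Proof.* For the cyclic schedule, let $S$ and $T$ be consecutive intervals of $\lfloor(m-1)/2\rfloor$ indices, and cut each pass in two.

For a general schedule we use the halving argument of Alon and Maass [2]. At least $m/2$ indices occur at most $\nu=\lfloor\frac25\log m\rfloor$ times. Among them choose disjoint sets $S,T$ of equal size, a power of two greater than $m/8$.

End a piece as soon as half of one set has appeared in it. Replace that set by this half, and replace the other set by a half of which no member has appeared in the piece. Continue in this way. If the schedule ends in an incomplete piece, replace both sets by halves absent from that piece.

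Each complete piece uses an occurrence of every surviving member of one set, so there are at most $2\nu$ complete pieces. The final sets have more than $(m/8)2^{-2\nu-1}\ge m^{1/5}/16$ members. For large $m$, Lemma 7 applies with $t\le2\nu+1$. ∎

The second example uses the squared polynomials familiar from cyclic polytopes. Its last step embeds a mathematical program in a nearest point problem. For a related simulation of pivoting, see Disser and Mosis [7].

**Theorem 4.** *Fix an integer $r\ge7$ and let $n\ge2r+2$. The probability that $N\le m^{2-6/r}$ independent, uniformly distributed indices form a universal schedule tends to zero as $m\to\infty$.*

*Proof.* We label the random sequence, build a quadratic program that it fails to solve, and turn the program into points.

*Labels.* Put $k=\lceil m^{2/r}\rceil$, so that $N=O(m^2/k^3)$ and $k^r\ge m^2$. Regard the sequence as continuing beyond position $N$. Call $1,\dots,k$ *keys*, reserve index $m$ for $o$, and call index $m-1$ *marker* 0.

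Maintain a queue of $r$ keys, initially $C_0=\{1,\dots,r\}$. An *event* occurs when a key outside the queue is read. That key joins the queue and the oldest one leaves. Let $C_t$ be the set of queued keys after event $t$. The next two indices read that are not keys, $o$ or existing markers become markers $2t-1$ and $2t$. Let $H$ be the number of events in the first $N$ positions.

With probability tending to one:

(i) $H\le m/k$.

(ii) For $1\le t\le H$, the $r+1$ positions after event $t$ contain no key and contain both of its markers.

(iii) The sets $C_0,\dots,C_H$ are distinct.

The expected number of keys in the first $N$ positions is $O(m/k^2)$, which gives (i).

The expected number of these keys followed by another within $r+1$ positions is $O(Nk^2/m^2)=O(1/k)$. If (ii) first fails at an event $t\le m/k$ for lack of markers, then $r$ of the $r+1$ positions hold $o$ or an existing marker. There are $O(m/k)$ such indices, so this has probability $O(k^{-r})=O(m^{-2})$ per event. This gives (ii).

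If $t<t'\le t+r$, then $C_{t'}$ contains the key of event $t+1$, which is not in $C_t$. Each entering key is uniform among the $k-r$ keys outside the queue. So for $t'>t+r$, the probability that $C_{t'}=C_t$ is at most $(r/(k-r))^r=O(m^{-2})$. Summing over $t<t'\le m/k$ gives (iii).

Fix a sequence satisfying (i)–(iii).

*The program.* The variables are a scalar $\sigma$ and a polynomial $z$ of degree at most $2r$, identified with its coefficient vector. Thus $z(e)=u_e\cdot z$, where $u_e=(1,e,\dots,e^{2r})$. The objective, to be minimized, is $\sigma+|z|^2/2$.

Key $e$ imposes $z(e)\le0$. For $0\le j\le2H$ and $t=\lceil j/2\rceil$, marker $j$ imposes $\sigma+w_j\cdot z\ge j$, where

$$z_j(\xi)=(-1)^j\lambda^{-2j-1}\prod_{e\in C_t}(\xi-e)^2,\qquad w_j=z_j+\lambda^{2j}\sum_{e\in C_t}u_e.\tag{7}$$

Here $\lambda$ is large. In the rest of the proof, constants may depend on $m$ but not on $\lambda$.

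Let $D_j$ consist of marker $j$ and the keys of $C_t$. By the Kuhn–Tucker conditions, its optimum is $z=z_j$, $\sigma=j-|z_j|^2$. The marker has multiplier 1 and each key has multiplier $\lambda^{2j}$.

For $j=2t<2H$, let $D_j^+$ be $D_j$ together with the key $e$ of event $t+1$. Its optimal $z$ is the orthogonal projection of $z_j$ on the polynomials vanishing on $C_t\cup\{e\}$. Indeed, at that point the multiplier of $e$ is positive because $z_j(e)>0$, and the other key multipliers are $\lambda^{2j}+O(\lambda^{-2j-1})>0$.

At both optima, $|z|=O(\lambda^{-2j-1})$ and $\sigma=j+O(\lambda^{-2})$. For large $\lambda$, (7) now gives the following strict statements.

(a) At $D_j$ and $D_j^+$, every marker $l<j$ is satisfied, since $w_l\cdot z=O(1/\lambda)$.

(b) At $D_{2t}$, every key outside $C_t$ is violated. Every marker $l>2t$ is satisfied: by (iii), $C_{\lceil l/2\rceil}$ has a key outside $C_t$, so $w_l\cdot z_{2t}\ge\lambda-1$.

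(c) Marker $2t+1$ is violated at $D_{2t}^+$, and marker $2t+2$ is violated at $D_{2t+1}$. In both cases $z$ vanishes on $C_{t+1}$.

(d) At $D_{2t+1}$, the key in $C_t\setminus C_{t+1}$ is satisfied, since $z_{2t+1}$ is negative there.

By (a) and (b), the state $D_{2t}$ lasts until the next event. By (ii) and the marking rule, only $o$ and earlier markers are read while each of the next two markers is awaited. Hence, by (a), (c) and (d), there is a run

$$D_0\to D_0^+\to D_1\to D_2\to D_2^+\to D_3\to\cdots.$$

By (b) and (c), its state after position $N$ has a violated constraint.

*The points.* In each of these finitely many states, the constraint gradients are independent, the multipliers are positive, and the objective is strictly convex on the set where the constraints hold with equality. The Kuhn–Tucker systems are therefore nonsingular. So for small $\delta,\varepsilon>0$, the run is unchanged if each key constraint becomes $z(e)\le\delta\sigma$ and $\varepsilon^2\sigma^2/2$ is added to the objective.

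Fix such a $\delta$. Every constraint now has the form $\sigma+w\cdot z\ge b$. In $E^{2r+2}$, put

$$x=(\varepsilon z,\ 1+\varepsilon^2\sigma),\qquad p=\frac{(\varepsilon w,\ 1)}{1+\varepsilon^2b},\qquad a=\frac{2p}{|p|^2}.$$

The constraint becomes (5), and $|x|^2$ equals 1 plus $2\varepsilon^2$ times the objective. The optimum of each state thus satisfies $x=\sum v_ia_i$ with $v_i>0$, summed over that state.

As $\varepsilon\to0$, we have $x\to(0,1)$ and $a_i\to(0,2)$, so $\sum v_i\to1/2$. Giving the remaining weight to $o$ shows that $x$ is the center of the minimum covering sphere of the state together with $o$. Place all unused points at $(0,1)$. With $o$ adjoined, the states have at most $r+3\le d$ members and form a run that ends with a point outside. ∎

Both examples apply to the algorithm of [9] with exactly $n+2$ points in each subproblem. Its spare positions are filled with central points or, in the second example, with earlier markers.

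## 7. Conclusions

For every fixed $n\ge2$, the shortest universal schedule has length between constant multiples of $m\log m$ and $m\log^{3n}m$. The nearly linear time described in [9] can therefore be guaranteed in the worst case by the reading order alone. Our constants grow rapidly with $n$, and we make no claim of practical efficiency. We have not determined the correct power of the logarithm, or whether it must grow with $n$.

Theorems 1 and 2 use only (1)–(3) and the fact that the violated constraints are cut off by a hyperplane in a space of fixed dimension. They therefore hold also for exchange methods on feasible, strictly convex quadratic programs with $n$ variables and $m$ linear constraints. The coefficient vectors of the constraints take the place of the lifted points in Lemma 2.
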